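\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Uniqueness and Sharp Stability of Optimal Equilibria\\ for Time-Inconsistent Stopping in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
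We consider the infinite-horizon stopping of a non-degenerate one-dimensional diffusion under a log sub-additive discount function. Under integrability conditions, Huang and Zhou proved that the smallest closed equilibrium $R^*$ is optimal, and that other closed optimal equilibria can exist. We determine how much smoothness excludes them. If the discount function is not exponential and the payoff is positive and $C^2$, then $R^*$ is the only closed optimal equilibrium. This fails for $C^{1,1}$ payoffs whenever the initial discount rate is finite, and for $C^\infty$ payoffs under exponential discounting. We also prove a lower bound, under uniform bounds on the data and a curvature condition on the discount function at time zero. If the generator, discounted at the initial rate, maps the payoff into a H\"older class of order $\alpha\in(0,2]$, then an equilibrium at Hausdorff distance $d$ from $R^*$ loses at least $c\,d^{1+6/\alpha}$ at some state. For Brownian motion with hyperbolic discounting, this exponent is best possible for every $\alpha\in(0,2]$.
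\end{abstract}

\section{Introduction}

An agent who follows the {\it consistent planning} of Strotz \cite{Strotz} identifies the plans that his future selves will carry out, called {\it equilibria}, and then adopts a best one. For this to predict his behavior, a best equilibrium has to exist and to be unique. For the prediction to be robust, an equilibrium that is almost as good should also prescribe almost the same behavior.

For stopping problems under non-exponential discounting, formulated as in Huang and Nguyen-Huu \cite{HN}, much is known about existence. Huang and Zhou \cite{HZ} call an equilibrium {\it optimal} if no other equilibrium has a larger value at any state. For one-dimensional processes and log sub-additive discount functions, they prove, under regularity and integrability conditions, that the intersection $R^*$ of all closed equilibria is optimal. Huang and Wang \cite{HW} obtain a multi-dimensional version. Bayraktar, Zhang, and Zhou \cite{BZZ} and Bayraktar, Wang, and Zhou \cite{BWZ} relate optimal equilibria to the more demanding notions of weak and strong equilibrium.

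Less is known about uniqueness. It holds in discrete time \cite{HZd}, where ties are broken in favor of stopping. In continuous time, \cite[Example 5.1]{HZ} has two closed optimal equilibria. The sufficient condition for uniqueness in \cite[Theorem 5.1]{HZ} is that continuation be strictly better than stopping everywhere outside $R^*$, so one has to solve the problem before checking it. Nor does classical optimal stopping suggest a simple condition on the data: under exponential discounting, even a $C^\infty$ payoff can leave the agent indifferent on a whole interval.

We show that time inconsistency removes this possibility. Let the state be a non-degenerate diffusion, and let the discount function be log sub-additive but {\it not} exponential. Under the integrability conditions of \cite{HZ}, $R^*$ is the unique closed optimal equilibrium for every positive $C^2$ payoff $f$. This is Theorem~\ref{thm:unique}, our first main result. It requires no differentiability of the discount function. When the initial discount rate $\gamma$ is finite, $f$ may also vanish, though not identically, and needs to be $C^2$ only where it is positive.

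The proof rests on a property of $R^*$ that has no classical counterpart. Let $\cL$ be the generator and, for finite $\gamma$, put $h:=\cL f-\gamma f$. Then $h$ is {\it strictly} negative at every endpoint of a continuation interval of $R^*$ near which $f$ is $C^2$ (Proposition~\ref{prop:nondeg}). In obstacle problems, such a non-degeneracy condition is ordinarily a hypothesis; see \cite{Caffarelli}. Here it follows from the minimality of $R^*$.

Our second main result, Theorem~\ref{thm:stable}, makes uniqueness quantitative. Suppose that the data satisfy uniform bounds, that the discount rate has a negative derivative at time zero, and that $h$ is uniformly H\"older of order $\alpha\in(0,2]$; see Assumption~\ref{as:uniform}. Then every equilibrium at Hausdorff distance $d$ from $R^*$ falls short of the optimal value, at some state, by at least
\[
c\,d^{\,1+6/\alpha}.
\]
No sign condition is imposed on $h$.

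Both results are sharp, already for Brownian motion. For every non-exponential log sub-additive discount function with finite $\gamma$, there is a payoff with a Lipschitz derivative that has a continuum of closed optimal equilibria (Theorem~\ref{thm:C11}). Under hyperbolic discounting, the exponent $1+6/\alpha$ cannot be lowered for any $\alpha\in(0,2]$, and it cannot be lowered below $4$ even when all derivatives of the payoff are bounded (Theorem~\ref{thm:sharp}).

Section~\ref{sec:setup} describes the model and collects estimates for exit times. Section~\ref{sec:first} gives an identity on which the later proofs rely, and uses it to list the closed optimal equilibria. Section~\ref{sec:unique} proves uniqueness. Section~\ref{sec:stable} proves the lower bound and compares our results with earlier ones. Section~\ref{sec:examples} constructs the examples.

\section{The Setup and Preliminaries}\label{sec:setup}

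Let $\X\subseteq\R$ be an open interval, and let $X$ solve
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,
\]
where $\mu$ and $\sigma>0$ are continuous on $\X$. We assume that $X$ never leaves $\X$. It is then unique in law and strong Markov (see \cite[Section 5.5]{KS}), and it immediately visits both sides of its starting point, as required in \cite[Assumption 4.1]{HZ}. Write $\cL:=\frac12\sigma^2\partial_{xx}+\mu\partial_x$, and use $\P^x$ and $\E^x$ when $X_0=x$.

The payoff $f:\X\to[0,\infty)$ is continuous. The discount function $\delta:[0,\infty)\to(0,1]$ is continuous and non-increasing, with $\delta(0)=1$ and $\delta(t)\to0$ as $t\to\infty$. Throughout, $\delta$ is {\it log sub-additive}:
\begin{equation}\label{D}
D(t,t'):=\delta(t+t')-\delta(t)\delta(t')\ge0,\qquad t,t'\ge0.
\end{equation}
We also impose throughout the integrability conditions of \cite{HZ}: for all $x\in\X$,
\begin{equation}\label{int}
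\lim_{t\to\infty}\delta(t)f(X_t)=0\quad\P^x\text{-a.s.},\qquad \E^x\Big[\sup_{t\ge0}\delta(t)f(X_t)\Big]<\infty.
\end{equation}
They hold whenever $f$ is bounded. Any expectation or event involving $X_\tau$ is understood to be restricted to $\{\tau<\infty\}$.

Note that $\delta(t)<1$ for $t>0$, since otherwise \eqref{D} gives $\delta(nt)=1$ for all $n$. The function $\phi:=-\log\delta$ satisfies $\phi(t)\le\lceil t/t'\rceil\phi(t')$ for $t,t'>0$. Letting $t'\downarrow0$ shows that the {\it initial discount rate}
\[
\gamma:=\lim_{t\downarrow0}\frac{1-\delta(t)}t=\sup_{t>0}\frac{\phi(t)}t\in(0,\infty]
\]
is well defined. If $\gamma<\infty$, then
\begin{equation}\label{gamma}
\delta(t)\ge e^{-\gamma t},\qquad 0\le\delta(t')-\delta(t+t')\le\gamma t,\qquad D(t,t')\le\gamma\,(t\wedge t').
\end{equation}
Indeed, $\delta(t')-\delta(t+t')$ and $D(t,t')$ are both at most $\delta(t')(1-\delta(t))$, and $D$ is symmetric.

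Our last standing assumption excludes regions where every equilibrium has value zero.

\begin{assumption}\label{as:pos}
Either $f>0$ on $\X$, or $\gamma<\infty$ and $f\not\equiv0$.
\end{assumption}

\subsection{Equilibria and Their Gaps}

For a Borel set $R\subseteq\X$, let $\rho_R:=\inf\{t>0:X_t\in R\}$ and $J(x,R):=\E^x[\delta(\rho_R)f(X_{\rho_R})]$. For our process, the definitions of \cite{HZ} take the following form; see \cite[Section 4.1]{HZ}.

\begin{definition}
A Borel set $R$ is an equilibrium, written $R\in\cE$, if $f(x)\le J(x,R)$ for all $x\notin R$. An equilibrium $R$ is optimal if $J(x,R)\ge J(x,T)$ for all $T\in\cE$ and $x\in\X$.
\end{definition}

These are the {\it mild} equilibria of \cite{BZZ,BWZ}. Closedness is always relative to $\X$.

\begin{proposition}[{\cite[Lemmas 4.1 and 4.2, Theorem 4.1]{HZ}}]\label{prop:HZ}
For every Borel set $R$, we have $J(\cdot,R)=J(\cdot,\overline R)$, and this function equals $f$ on $\overline R$. Moreover, $R\in\cE$ if and only if $\overline R\in\cE$. The intersection $R^*$ of all closed equilibria is an optimal equilibrium.
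\end{proposition}

A {\it gap} of a closed set is a connected component of its complement in $\X$. For an open interval $I\subseteq\X$, put
\[
\tau_I:=\inf\{t\ge0:X_t\notin I\},\qquad J_I(x):=\E^x[\delta(\tau_I)f(X_{\tau_I})],\qquad u_I:=J_I-f.
\]
Thus $u_I=0$ outside $I$. Call $I$ {\it sustainable} if $u_I\ge0$. A closed set is an equilibrium exactly when all its gaps are sustainable. Applying this to $\X\setminus I$, we see that
\begin{equation}\label{miss}
\text{every sustainable interval is disjoint from }R^*.
\end{equation}
A gap $G$ of $R^*$ with $u_G\equiv0$ will be called an {\it indifference gap}. By an {\it endpoint} of an interval we always mean an endpoint that belongs to $\X$.

\begin{lemma}\label{lem:pos}
$R^*$ is nonempty and $f>0$ on $R^*$. In particular, every gap of $R^*$ has an endpoint.
\end{lemma}

\begin{proof}
Since $J(\cdot,\emptyset)=0$ and $f\not\equiv0$, the empty set is not an equilibrium. Now suppose $f(x_0)=0$, so that $\gamma<\infty$. Choose $p<x_0<q$ in $\X$ with $f(p)+f(q)>0$, and let $v(x):=\E^x[e^{-\gamma\tau}f(X_\tau)]$ with $\tau:=\tau_{(p,q)}$. This function is continuous on $[p,q]$, equals $f$ at $p$ and $q$, and is positive at $x_0$. Let $I$ be the component of $\{v>f\}$ containing $x_0$. Then $v=f$ at the endpoints of $I$, so for $x\in I$,
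\[
J_I(x)\ge\E^x[e^{-\gamma\tau_I}v(X_{\tau_I})]=v(x)>f(x).
\]
By \eqref{miss}, $x_0\notin R^*$.
\end{proof}

If $\gamma<\infty$, we set $h:=\cL f-\gamma f$ wherever $f$ is $C^2$. For $I=(p,q)$ with $f$ of class $C^2$ near $[p,q]\subset\X$, Dynkin's formula gives
\begin{equation}\label{Dynkin}
u_I(x)=\E^x\Big[\int_0^{\tau_I}e^{-\gamma t}h(X_t)\,dt\Big]+\E^x\big[(\delta(\tau_I)-e^{-\gamma\tau_I})f(X_{\tau_I})\big].
\end{equation}
The last term is nonnegative by \eqref{gamma}.

\subsection{Estimates for Exit Times}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:exit}
Let $I=(p,q)$ with $[p,q]\subset\X$. Suppose that $q-p\le\Lambda$, and that $|\mu|,\sigma,1/\sigma\le\Lambda$ on $I$. Let $x\in I$, $\{e,e'\}=\{p,q\}$, $\tau:=\tau_I$, and $\omega:=(x-p)(q-x)$.
\begin{itemize}
\item[(i)] With constants depending only on $\Lambda$,
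\begin{gather*}
c\,\frac{|x-e'|}{q-p}\le\P^x[X_\tau=e]\le C\,\frac{|x-e'|}{q-p},\\
c\,\omega\le\E^x[\tau;X_\tau=e]\le\E^x[\tau]\le C\omega,\qquad \E^x[\tau^2]\le C(q-p)^2\omega.
\end{gather*}
\item[(ii)] Let $U\subseteq(0,\infty)$ be a nonempty open interval, and suppose $q-p\ge\ell_0>0$. Then $\P^x[\tau\in U,\,X_\tau=e]\ge c\,\omega$, where $c$ depends only on $\Lambda,U,\ell_0$.
\item[(iii)] For $t_0>0$, we have $\E^x[\tau;\,\tau\le t_0,\,X_\tau=e]\ge c\,\omega$, where $c$ depends only on $\Lambda,t_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Normalize the scale function to have derivative $1$ at $p$. Its derivative and the speed density are then bounded above and below on $I$ in terms of $\Lambda$. This gives the first estimate. It also shows that the Green function $g(x,y)$ of $I$, with respect to Lebesgue measure, is comparable to $(x\wedge y-p)(q-x\vee y)/(q-p)$. The other estimates follow from
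\[
\E^x[\tau;X_\tau=e]=\int_I g(x,y)\,\P^y[X_\tau=e]\,dy,\qquad \E^x[\tau^2]=2\int_Ig(x,y)\,\E^y[\tau]\,dy.
\]

(ii) Extend the coefficients by constants outside $I$; this does not affect $(\tau,X_\tau)$. We use the support theorem \cite[Theorem I.8.5]{Bass}: the probability that $X$ stays within a given distance of a continuous path started at $X_0$, up to a given time, has a positive lower bound depending only on that distance, that time, $\Lambda$, and the modulus of continuity of the path.

Take $t_1,\eta>0$ with $(t_1,t_1+2\eta)\subseteq U$, and let $\eps\le\ell_0/2$. For $x\in[p+\eps,q-\eps]$, consider the path that rests at $x$ until time $t_1$ and then moves linearly, reaching the point at distance $\eps$ beyond $e$ at time $t_1+\eta$. The tube of radius $\eps/2$ around it gives
\begin{equation}\label{tube}
\P^x[\tau\in(t_1,t_1+\eta),\,X_\tau=e]\ge c,
\end{equation}
with $c$ depending also on $\eps$. For $x\in(p,p+\eps)$, part (i) and Markov's inequality show that $X$ leaves $(p,p+\eps)$ through $p+\eps$ by time $\eta$ with probability at least $(x-p)(c/\eps-C\eps/\eta)$. Fix $\eps$ so small that the second factor is positive, and then apply \eqref{tube} from $p+\eps$. The case $x\in(q-\eps,q)$ is symmetric.

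(iii) By (i), $\E^x[\tau;\tau>t_0]\le C(q-p)^2\omega/t_0$. This proves the claim when $q-p$ is below some $\ell_0=\ell_0(\Lambda,t_0)$. Otherwise, use (ii) with $U=(t_0/2,t_0)$.
\end{proof}

\begin{remark}\label{rem:sub}
If $I'\subseteq I$ share an endpoint $e$, a path that leaves $I'$ through $e$ leaves $I$ through $e$ at the same time. Hence lower bounds for exits through $e$ carry over from $I'$ to $I$, even if $I$ is unbounded.
\end{remark}

\section{The First Result}\label{sec:first}

The proof of \cite[Lemma 3.1]{HZ} compares two nested stopping policies by discarding a nonnegative term. We keep this term, as its size is what matters below. For open intervals $I\subseteq G$ and $x\in I$, define
\[
m_{I,G}(x):=\E^x\big[D(\tau_I,\tau_G-\tau_I)f(X_{\tau_G})\big]\ge0.
\]

\begin{lemma}\label{lem:split}
For open intervals $I\subseteq G$ and $x\in I$,
\begin{equation}\label{split}
J_G(x)-J_I(x)=u_G(x)-u_I(x)=\E^x[\delta(\tau_I)u_G(X_{\tau_I})]+m_{I,G}(x).
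\end{equation}
Suppose further that $e\in G$ is an endpoint of $I$, that $e'$ is an endpoint of $G$, and that $D(t,t')\ge\psi_1(t)\psi_2(t')$ for nonnegative Borel functions $\psi_1,\psi_2$. Then
\begin{equation}\label{product}
m_{I,G}(x)\ge f(e')\,\E^x[\psi_1(\tau_I);X_{\tau_I}=e]\;\E^e[\psi_2(\tau_G);X_{\tau_G}=e'].
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta(\tau_G)=\delta(\tau_I)\delta(\tau_G-\tau_I)+D(\tau_I,\tau_G-\tau_I)$. The strong Markov property at $\tau_I$ gives $J_G(x)=\E^x[\delta(\tau_I)J_G(X_{\tau_I})]+m_{I,G}(x)$, which is \eqref{split}. For \eqref{product}, restrict the expectation defining $m_{I,G}$ to $\{X_{\tau_I}=e,\,X_{\tau_G}=e'\}$ and use the same property.
\end{proof}

If $\delta$ is not exponential, then $D\not\equiv0$. By continuity, there are $\eta>0$ and nonempty open intervals $U_1,U_2\subseteq(0,\infty)$ such that
\begin{equation}\label{box}
D(t,t')\ge\eta\,1_{U_1}(t)\,1_{U_2}(t').
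\end{equation}
The next result is a variant of \cite[Corollary 5.2]{HZ}, where $D>0$ is assumed on all of $(0,\infty)^2$.

\begin{proposition}\label{prop:class}
Suppose $\delta$ is not exponential. The closed optimal equilibria are exactly the sets obtained by adding to $R^*$ an arbitrary collection of indifference gaps.
\end{proposition}

\begin{proof}
Such a set is closed, and its gaps are gaps of $R^*$, so it is an equilibrium. It has the same values as $R^*$.

Conversely, let $T$ be a closed optimal equilibrium. Then $T\supseteq R^*$ and $J(\cdot,T)=J(\cdot,R^*)$. Let $G$ be a gap of $R^*$ that meets $T$. If $G\not\subseteq T$, some gap $I$ of $T$ lies in $G$ and has an endpoint $e\in G$. By Lemma~\ref{lem:pos}, $G$ has an endpoint $e'$ with $f(e')>0$. Now \eqref{product}, \eqref{box}, Lemma~\ref{lem:exit}(ii), and Remark~\ref{rem:sub} give $m_{I,G}>0$ on $I$. Since $u_G\ge0$, \eqref{split} yields $J(\cdot,R^*)>J(\cdot,T)$ on $I$, a contradiction. Thus $G\subseteq T$, and $J_G=J(\cdot,T)=f$ on $G$.
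\end{proof}

\section{Uniqueness of the Closed Optimal Equilibrium}\label{sec:unique}

It remains to rule out indifference gaps. We will derive two incompatible inequalities at an endpoint of such a gap.

\subsection{Enlarging a Gap}

\begin{lemma}\label{lem:enlarge}
Suppose $\gamma<\infty$. Let $G=(a,b)$ be a gap of $R^*$ with $b\in\X$, let $f$ be $C^2$ near $b$, and put $G_s:=(a,b+s)$. Then
\[
\max\{-h(b),0\}\ge c\,\limsup_{s\downarrow0}\frac{m_{G,G_s}(b-s)}{s^2},
\]
where $c>0$ depends only on a bound for $|\mu|,\sigma,1/\sigma$ near $b$.
\end{lemma}

\begin{proof}
For small $s>0$, let $I:=(b-s,b+s)$ and $\eta_s:=\sup_I\max\{-h,0\}$. Define
\[
k_1(x):=\E^x[\delta(\tau_I);X_{\tau_I}=b-s],\qquad k_2(x):=\E^x[\delta(\tau_G);X_{\tau_G}=b].
\]
Let $x\in I$. Lemma~\ref{lem:exit}(i) gives $\E^x[\tau_I]\le Cs(b+s-x)$. Since $\delta(t)\ge1-\gamma t$, it also gives $k_1(x)\ge c(b+s-x)/s$ for small $s$. By \eqref{Dynkin},
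\begin{equation}\label{cost}
u_I(x)\ge-\eta_s\E^x[\tau_I]\ge-C_0\eta_ss^2k_1(x),
\end{equation}
where $C_0$ depends only on the bound for the coefficients. It suffices to show that $m_{G,G_s}(b-s)<C_0\eta_ss^2$ for all small $s$.

Suppose this fails for some small $s$, and write $v:=u_{G_s}$. Recall that $v$ vanishes outside $G_s$ and that $u_G\ge0$. Applying \eqref{split} to $G\subseteq G_s$ gives
\begin{equation}\label{old}
v(x)\ge k_2(x)v(b)+m_{G,G_s}(x),\qquad x\in G.
\end{equation}
Applying \eqref{split} to $I\subseteq G_s$, and then using \eqref{cost} and \eqref{old} at $b-s$, we get
\begin{equation}\label{new}
v(x)\ge k_1(x)\big(v(b-s)-C_0\eta_ss^2\big)\ge k_1(x)k_2(b-s)v(b),\qquad x\in I.
\end{equation}
Take $x=b$. As $0\le k_1(b)k_2(b-s)<1$, we conclude that $v(b)\ge0$. Then \eqref{old} and \eqref{new} show that $v\ge0$ on $G\cup I=G_s$. So $G_s$ is sustainable and contains $b\in R^*$, contrary to \eqref{miss}.
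\end{proof}

\begin{proposition}\label{prop:nondeg}
Suppose $\delta$ is not exponential and $\gamma<\infty$. If $b$ is an endpoint of a gap of $R^*$ and $f$ is $C^2$ near $b$, then $h(b)<0$.
\end{proposition}

\begin{proof}
By reflection, we may assume that the gap is $G=(a,b)$. By \eqref{product} and \eqref{box},
\[
m_{G,G_s}(b-s)\ge\eta f(b+s)\,\P^{b-s}[\tau_G\in U_1,\,X_{\tau_G}=b]\;\P^b[\tau_{G_s}\in U_2,\,X_{\tau_{G_s}}=b+s].
\]
Fix $a'\in G$, and apply Lemma~\ref{lem:exit}(ii) to $(a',b)$ and $(a',b+s)$. By Remark~\ref{rem:sub}, each probability above is at least $cs$ for small $s$. Since $f(b)>0$, we obtain $m_{G,G_s}(b-s)\ge cs^2$, and Lemma~\ref{lem:enlarge} completes the proof.
\end{proof}

To interpret this, move the boundary of a continuation interval outward by $s$. For an agent near the boundary, the local cost of waiting longer is of order $|h(b)|s^2$. There is also a gain, from paths that make a long excursion into the interval, return to $b$, and make a second long excursion. The agent discounts the two excursions together less heavily than two successive selves would discount them separately. Each excursion has probability of order $s$, so this gain is also of order $s^2$. Since a gap of $R^*$ cannot be enlarged, the cost must be large enough to offset it.

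\subsection{Indifference Gaps}

\begin{proposition}\label{prop:indiff}
If $b$ is an endpoint of an indifference gap and $f$ is $C^2$ near $b$, then $\gamma<\infty$ and $h(b)\ge0$.
\end{proposition}

\begin{proof}
Again let the gap be $G=(a,b)$. For small $s$, put $x:=b-s$ and $\tau:=\tau_{(b-2s,b)}$. By Lemma~\ref{lem:exit}(i),
\begin{equation}\label{moments}
cs^2\le\E^x[\tau;X_\tau=b]\le\E^x[\tau]\le Cs^2,\qquad\E^x[\tau^2]\le Cs^4.
\end{equation}
Since $f=J_G$, the strong Markov property gives $\E^x[f(X_\tau)]=\E^x[\delta(\tau_G-\tau)f(X_{\tau_G})]$. As $\delta$ is non-increasing,
\begin{equation}\label{second}
\E^x[f(X_\tau)]-f(x)\ge f(b)\,\E^x\big[\delta(\tau_G-\tau)-\delta(\tau_G);\,X_{\tau_G}=b\big],
\end{equation}
and the integrand on the right is nonnegative. By Dynkin's formula, the left side equals $(\cL f(b)+o(1))\E^x[\tau]$ as $s\downarrow0$. Recall that $f(b)>0$.

Suppose $\gamma=\infty$. Given $N$, choose $t_N>0$ such that $1-\delta(t)\ge Nt$ on $[0,t_N]$. On $\{X_\tau=b\}$ we have $\tau_G=\tau$. So the right side of \eqref{second} is at least
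\[
f(b)N\big(\E^x[\tau;X_\tau=b]-\E^x[\tau^2]/t_N\big)\ge f(b)N(c-o(1))s^2,
\]
with $c$ independent of $N$. The left side is $O(s^2)$, which is a contradiction for large $N$. Hence $\gamma<\infty$.

Fix $N>2$ and let $F:=\{\tau_G\le N^2s^2,\ X_{\tau_G}=b\}$. For small $s$, the process leaves $(b-Ns,b)$ through its left endpoint with probability at most $C/N$, and its mean exit time is at most $CNs^2$. Hence $\P^x[F^c]\le C/N$. By \eqref{moments} and the Cauchy--Schwarz inequality, $\E^x[\tau;F^c]\le CN^{-1/2}\E^x[\tau]$. Since $\delta(t)=1-\gamma t+o(t)$, the integrand in \eqref{second} equals $\gamma\tau+o(s^2)$ uniformly on $F$. Dividing \eqref{second} by $\E^x[\tau]$ and letting $s\downarrow0$, we get
\[
\cL f(b)\ge\gamma f(b)\big(1-CN^{-1/2}\big).
\]
Now let $N\to\infty$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:unique}
Suppose \eqref{D}, \eqref{int}, and Assumption~\ref{as:pos} hold, and $\delta$ is not exponential. Then $f$ is not $C^2$ in any neighborhood of an endpoint of an indifference gap. In particular, if $f$ is $C^2$ on $\{f>0\}$, then $R^*$ is the unique closed optimal equilibrium.
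\end{theorem}

\begin{proof}
If $f$ were $C^2$ near such an endpoint $b$, Proposition~\ref{prop:indiff} would give $\gamma<\infty$ and $h(b)\ge0$, contradicting Proposition~\ref{prop:nondeg}. By Lemma~\ref{lem:pos}, every gap of $R^*$ has an endpoint in $\{f>0\}$. So if $f$ is $C^2$ on that set, there is no indifference gap, and Proposition~\ref{prop:class} gives uniqueness.
\end{proof}

\begin{remark}
For finite $\gamma$, the theorem covers put and call payoffs that satisfy \eqref{int} and do not vanish identically, without any need to compute $R^*$. It also accounts for the kink of the payoff in \cite[Example 5.1]{HZ}, which lies at the endpoint of the indifference gap.
\end{remark}

\begin{remark}\label{rem:infinite}
If $\gamma=\infty$ and $f>0$, uniqueness holds as soon as $f'$ is locally Lipschitz. Indeed, this case of Proposition~\ref{prop:indiff} only uses that the left side of \eqref{second} is at most $Cs^2$. This follows from $f(y)\le f(x)+f'(x)(y-x)+C(y-x)^2$ and $|\E^x[X_\tau]-x|\le C\E^x[\tau]$.
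\end{remark}

\section{A Lower Bound on the Loss of an Equilibrium}\label{sec:stable}

For $T\in\cE$, define
\[
\Delta(T):=\sup_{x\in\X}\big(J(x,R^*)-J(x,T)\big),\qquad d(T):=\sup_{z\in T}\dist(z,R^*).
\]
Since $R^*\subseteq\overline T$, the number $d(T)$ is the Hausdorff distance between $T$ and $R^*$. Uniqueness says that $\Delta(T)>0$ whenever $d(T)>0$. We now estimate how large $\Delta(T)$ must be.

Given $\alpha>0$, write $\alpha=n+\alpha'$ with $n$ an integer and $\alpha'\in(0,1]$. Let $\cH^\alpha$ be the space of functions on $\R$ whose derivatives of orders $0,\dots,n$ are bounded and whose $n$-th derivative is uniformly $\alpha'$-H\"older continuous.

\begin{assumption}\label{as:uniform}
\begin{itemize}
\item[(i)] $\X=\R$, and $\mu$, $\sigma$, $1/\sigma$ are bounded.
\item[(ii)] $\delta$ is $C^2$ on a right neighborhood of $0$, and $\delta''(0)>\delta'(0)^2$.
\item[(iii)] $f\in C^2(\R)$, $0<\inf f\le\sup f<\infty$, and $h\in\cH^\alpha$ for some $\alpha\in(0,2]$.
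\end{itemize}
\end{assumption}

Condition (ii) says that the discount rate $-\delta'/\delta$ has a negative derivative at $0$. It holds for hyperbolic and generalized hyperbolic discounting, and for mixtures of two distinct exponentials. When $\mu$ and $\sigma$ are constant, $h\in\cH^\alpha$ for every $f\in\cH^{2+\alpha}$.

Under (ii), $\gamma=-\delta'(0)$ is finite, and there is $t_0>0$ such that, for all $t,t'\ge0$,
\begin{equation}\label{curv}
c\,tt'\,1_{\{t\le t_0\}}1_{\{t'\le t_0\}}\le D(t,t')\le Ctt',\qquad\delta(t)-e^{-\gamma t}\le Ct^2.
\end{equation}
Indeed, $D$ vanishes on the axes, and its mixed derivative $\delta''(t+t')-\delta'(t)\delta'(t')$ is continuous and positive at the origin. Away from the origin, the upper bound for $D$ follows from \eqref{gamma}. The last inequality follows from Taylor's formula and $\delta\le1$.

In the rest of this section, constants depend only on $\mu,\sigma,\delta,f$, and $\alpha$.

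\begin{lemma}\label{lem:quant}
Under Assumption~\ref{as:uniform}, the gaps of $R^*$ have bounded length. Moreover, there is $c_1>0$ such that $h(b)\le-c_1(b-a)^2$ for every gap $(a,b)$ of $R^*$.
\end{lemma}

\begin{proof}
If $\dist(x,R^*)\ge n$, then for every $t$,
\[
\inf f\le J(x,R^*)\le\sup f\cdot\Big(\delta(t)+\P^x\Big[\sup_{t'\le t}|X_{t'}-x|\ge n\Big]\Big).
\]
As the coefficients are bounded, this is impossible if we take first $t$ and then $n$ large, independently of $x$. So the lengths are bounded, and Lemma~\ref{lem:exit} applies to all gaps, and to their enlargements by at most $1$, with a common $\Lambda$.

Let $G=(a,b)$ be a gap and $\ell:=b-a$. For small $s$, \eqref{product}, \eqref{curv}, and Lemma~\ref{lem:exit}(iii) give $m_{G,G_s}(b-s)\ge c\cdot s(\ell-s)\cdot s\ell$. Apply Lemma~\ref{lem:enlarge}.
\end{proof}

\begin{theorem}\label{thm:stable}
Suppose \eqref{D} and Assumption~\ref{as:uniform} hold. There is $c>0$ such that
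\[
\Delta(T)\ge c\,d(T)^{1+6/\alpha}\qquad\text{for all }T\in\cE.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:HZ}, we may assume that $T$ is closed, so that $T\supseteq R^*$. Fix $z\in T\setminus R^*$. Let $G=(a,b)$ be the gap of $R^*$ containing $z$, and put
\[
\ell:=b-a,\qquad d:=\dist(z,R^*),\qquad s:=\theta\,d^{2/\alpha}.
\]
Here $\theta>0$ will be chosen small, independently of $T$ and $z$; the constants below do not depend on it. As $d$ is bounded and $2/\alpha\ge1$, we have $s\le C\theta d$. In particular, we may assume $s\le d\le\ell$. It suffices to prove
\begin{equation}\label{goal}
\Delta(T)\ge c\,d\,s^3.
\end{equation}
Note that $u_G(y)\le\Delta(T)$ for every $y\in T$.

\smallskip\noindent{\bf Step 1: There is a closed interval $B\subseteq[b-s,b]$ of length $s/3$ on which $|h|\ge c_1\ell^2/4$.}
Let $\kappa:=-h(b)\ge c_1\ell^2$. Since $h\in\cH^\alpha$, there is an affine function $\pi$ with $\pi(b)=-\kappa$ and
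\[
|h-\pi|\le Cs^\alpha=C\theta^\alpha d^2\le c_1\ell^2/12\quad\text{on }[b-s,b],
\]
provided $\theta$ is small. If $\pi\le-\kappa/3$ on $[b-s/3,b]$, take this interval as $B$. Otherwise, $\pi(b-y_0)-\pi(b)>2\kappa/3$ for some $y_0\in(0,s/3]$. Then $\pi(b-y)\ge\kappa/3$ for all $y\ge2s/3$, and we take $B=[b-s,b-2s/3]$.

Divide $B$ into three equal parts, and let $B_1,B_2,B_3$ be their interiors, from left to right.

\smallskip\noindent{\bf Step 2: The case where $T$ meets each $B_i$.}
By Lemma~\ref{lem:exit}(iii), for $I=(p,q)\subseteq B$ and $x\in I$,
\begin{equation}\label{occupation}
\E^x\Big[\int_0^{\tau_I}e^{-\gamma t}dt\Big]\ge e^{-\gamma}\,\E^x[\tau_I;\tau_I\le1]\ge c(x-p)(q-x).
\end{equation}
The continuous function $h$ has constant sign on $B$.

If $h>0$ on $B$, let $I$ be the interior of $B$ and take $y\in T\cap B_2$. By \eqref{split}, \eqref{Dynkin}, and \eqref{occupation},
\[
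\Delta(T)\ge u_G(y)\ge u_I(y)\ge c\,\ell^2s^2.
\]

If $h<0$ on $B$, take $p\in T\cap B_1$ and $q\in T\cap B_3$. Let $x$ be the midpoint of $I:=(p,q)$, whose length is at least $s/9$. By \eqref{Dynkin}, \eqref{curv}, \eqref{occupation}, and Lemma~\ref{lem:exit}(i),
\[
u_I(x)\le-c\,\ell^2s^2+Cs^4,\qquad m_{I,G}(x)\le C\,\E^x[\tau_I]\max_{e\in\{p,q\}}\E^e[\tau_G]\le Cs^3\ell.
\]
Hence \eqref{split} gives
\[
0\le u_G(x)\le\max\{u_G(p),u_G(q)\}-c\,\ell^2s^2+Cs^4+Cs^3\ell.
\]
Since $s\le C\theta\ell$, for small $\theta$ we again get $\Delta(T)\ge c\,\ell^2s^2$. In both cases \eqref{goal} follows, because $\ell^2\ge ds$.

\smallskip\noindent{\bf Step 3: The case where $T$ misses some $B_i$.}
Let $I=(p,q)$ be the gap of $T$ containing this $B_i$, and let $x$ be its midpoint. Since $z,b\in T$ and $z\le b-d\le b-s$, we have $z\le p<q\le b$. Therefore $p-a\ge d$ and $b-p\ge q-p\ge s/9$. Use \eqref{split}, and then \eqref{product} with $e=p$ and $e'=b$. By \eqref{curv} and Lemma~\ref{lem:exit}(iii),
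\[
\Delta(T)\ge J_G(x)-J_I(x)\ge m_{I,G}(x)\ge c\,(q-p)^2(p-a)(b-p)\ge c\,d\,s^3.\qedhere
\]
\end{proof}

The proof shows where the exponent comes from. Next to the boundary of a gap of length about $d$, there is a layer of width $s\approx d^{2/\alpha}$ in which $|h|$ is at least of order $d^2$. An equilibrium that stops throughout this layer loses about $d^2s^2$. One that continues through the layer, but stops deeper inside the gap, loses about $ds^3$. The second option is cheaper when $\alpha<2$, and Section~\ref{subsec:sharp} shows that it can be realized.

\subsection{Comparison with Earlier Results}

Under additional regularity of the discount function and of the stopping region, \cite{BWZ} shows that an optimal equilibrium is a weak equilibrium. The characterization in \cite[Theorem 3.1]{BWZ} then gives $h\le0$ in the interior of the stopping region. That inequality also holds under exponential discounting, and it is compatible with indifference gaps. Proposition~\ref{prop:nondeg} gives strict inequality at the endpoints of gaps, without assumptions on the structure of $R^*$. The device of comparing $\delta$ with the exponential of rate $-\delta'(0)$ appears in \cite[Lemma 2.1]{BWZ} and in Wang and Zhou \cite{WZ}.

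Positivity of the term $m_{I,G}$ is used in \cite[Proposition 5.1]{HZ}. It is also used in \cite{BWZs}, where the optimal value is shown to be upper semicontinuous, but not always continuous, in the data $(\mu,\sigma,f)$. Theorem~\ref{thm:stable} concerns a different kind of stability: the data are fixed, and the equilibrium varies.

\section{Examples}\label{sec:examples}

In this section, $X$ is a standard Brownian motion on $\R$ and $\gamma<\infty$. As in \cite[Example 5.1]{HZ}, we build payoffs out of continuation values. For $b>0$, define
\[
j_b(x):=\E^x[\delta(\tau_{(-b,b)})],\qquad|x|\le b.
\]

\begin{lemma}\label{lem:j}
The function $j_b$ is even and convex, and has a Lipschitz derivative on $[-b,b]$. The slope $A(b):=j_b'(b-)$ is positive and non-decreasing in $b$.
\end{lemma}

\begin{proof}
The function $j_b$ is even, and continuous by bounded convergence. Let $\tau:=\tau_{(-b,b)}$. For $[x-y,x+y]\subseteq[-b,b]$, let $\tau':=\tau_{(x-y,x+y)}$. By \eqref{gamma} and $\E^x[\tau']=y^2$,
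\[
\tfrac12\big(j_b(x-y)+j_b(x+y)\big)-j_b(x)=\E^x[\delta(\tau-\tau')-\delta(\tau)]\in[0,\gamma y^2].
\]
So $j_b$ and $\gamma x^2-j_b$ are both convex, which makes $j_b'$ Lipschitz. Since $j_b(0)<1=j_b(b)$, convexity gives $A(b)>0$. For $b<b'$, translating the Brownian path shows that $j_{b'}(b'-y)\le j_b(b-y)$ for small $y>0$. Hence $A(b')\ge A(b)$.
\end{proof}

The next lemma identifies a gap of $R^*$. It also applies after a translation.

\begin{lemma}\label{lem:cell}
Let $f:\R\to(0,1]$ be continuous, and even and $C^1$ on $[-1,1]$, with $f(\pm1)=1$. Suppose that, for some $\ell\in(0,1)$,
\[
f\le f(\ell)j_\ell\ \text{ on }(-\ell,\ell),\qquad(\log f)'<A\ \text{ on }(\ell,1].
\]
Then $(-\ell,\ell)$ is a gap of $R^*$, and $\{f=1\}\subseteq R^*$.
\end{lemma}

\begin{proof}
If $x\notin R^*$, then $f(x)\le J(x,R^*)<1$, because $\delta(t)<1$ for $t>0$. So $\{f=1\}\subseteq R^*$. The interval $(-\ell,\ell)$ is sustainable, and therefore lies in a gap $G\subseteq(-1,1)$ of $R^*$. By symmetry, $-G$ is sustainable too. It contains $0$, so \eqref{miss} gives $-G\subseteq G$. Thus $G=(-b,b)$ for some $b\in[\ell,1]$. We have $f\le f(b)j_b$ on $[-b,b]$, with equality at $b$. Hence $f'(b)\ge A(b)f(b)$, which forces $b=\ell$.
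\end{proof}

\subsection{Non-uniqueness for Payoffs with a Lipschitz Derivative}

\begin{theorem}\label{thm:C11}
Let $X$ be a Brownian motion, and let $\delta$ be log sub-additive and not exponential, with $\gamma<\infty$. For each $k\in\{1,2,\dots\}\cup\{\infty\}$, there is a payoff $f$ with $0<\inf f\le\sup f\le1$ and $f'$ bounded and Lipschitz, for which there are exactly $2^k$ closed optimal equilibria (a continuum if $k=\infty$).
\end{theorem}

\begin{proof}
Put $\ell:=1/2$. Choose a smooth $\chi:[\ell,\infty)\to[0,1]$ with $\chi(\ell)=1$, $\chi<1$ on $(\ell,\infty)$, and $\chi=0$ on $[3/4,\infty)$. Define an even function $g$ by $g(1)=1$ and
\[
(\log g)'=j_\ell'/j_\ell\ \text{ on }[0,\ell],\qquad(\log g)'=A(\ell)\chi\ \text{ on }[\ell,\infty).
\]
The two expressions agree at $\ell$, and the first vanishes at $0$. By Lemma~\ref{lem:j}, $g'$ is Lipschitz, $0<g\le1$, and $(\log g)'<A$ on $(\ell,1]$. Also, $g=g(\ell)j_\ell$ on $[-\ell,\ell]$.

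Let $f(x):=g(x-2n)$ if $|x-2n|\le1$ for an integer $n$ with $1\le n\le k$, and let $f:=1$ elsewhere. By Lemma~\ref{lem:cell}, each $G_n:=(2n-\ell,2n+\ell)$ is a gap of $R^*$, and it is an indifference gap by construction.

Outside $\bigcup_n\overline{G_n}$, the payoff is smooth. By Theorem~\ref{thm:unique}, any further indifference gap would have all its endpoints among the points $2n\pm\ell$, and so would be a whole component of $\R\setminus\bigcup_n\overline{G_n}$. But each such component meets $\{f=1\}\subseteq R^*$. There are thus exactly $k$ indifference gaps, and Proposition~\ref{prop:class} gives the count.
\end{proof}

By Remark~\ref{rem:infinite}, the condition $\gamma<\infty$ cannot be dropped from this theorem.

\begin{remark}\label{rem:exp}
Theorem~\ref{thm:unique} fails for $\delta(t)=e^{-\gamma t}$, even with a $C^\infty$ payoff. In this case $j_b(x)=\cosh(x\sqrt{2\gamma})/\cosh(b\sqrt{2\gamma})$, so $j_b'/j_b=A$ on $(0,b]$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ exactly on $[0,1/2]$ and vanishes on $[3/4,\infty)$. Let $f$ be even, with $f(1)=1$ and $(\log f)'=\chi A$ on $(0,\infty)$. Then $f$ is $C^\infty$, and Lemma~\ref{lem:cell} shows that $G:=(-1/2,1/2)$ is an indifference gap. Hence $R^*\cup G$ is a second closed optimal equilibrium.
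\end{remark}

\subsection{Sharpness of the Exponent}\label{subsec:sharp}

\begin{theorem}\label{thm:sharp}
Let $X$ be a Brownian motion, let $\delta(t)=1/(1+\beta t)$ with $\beta>0$, and let $\alpha\in(0,2]$. There exist $f\in\cH^{2+\alpha}\cap C^\infty(\R)$ with $0<\inf f\le\sup f\le1$, and closed equilibria $T_n$, such that
\[
0<d(T_n)\to0\qquad\text{and}\qquad\Delta(T_n)\le C\,d(T_n)^{1+6/\alpha}.
\]
For $\alpha=2$, one can take $f$ with bounded derivatives of all orders.
\end{theorem}

\begin{proof}
{\bf Step 1: The continuation values.} Since $\delta(t)=\int_0^\infty e^{-y}e^{-\beta yt}dy$,
\[
j_\ell(x)=\int_0^\infty e^{-y}\,\frac{\cosh(x\sqrt{2\beta y})}{\cosh(\ell\sqrt{2\beta y})}\,dy.
\]
This formula defines a positive $C^\infty$ function of $(\ell,x)\in\R^2$, even in each variable. Let $Q(\ell,x):=\partial_x\log j_\ell(x)$. Then $A(x)=Q(x,x)=2\beta x+O(x^3)$ as $x\downarrow0$. The function $\partial_\ell Q$ is odd in each variable, so $|\partial_\ell Q|\le K\ell x$ on $[0,1]^2$ for some $K>0$. Integrating in the first variable,
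\begin{equation}\label{QA}
|Q(\ell,x)-A(x)|\le Kx^2(x-\ell),\qquad0<\ell\le x\le1.
\end{equation}
Fix $x_0\in(0,1)$ such that $A(x)>5Kx^3$ on $(0,x_0]$. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,x_0/2]$ and $0$ on $[x_0,\infty)$.

\smallskip\noindent{\bf Step 2: The payoff.} If $\alpha<2$, let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. If $\alpha=2$, let $\zeta\equiv1$. For $0<\ell<x_0/2$, put
\[
s:=\tfrac12\ell^{2/\alpha}\le\tfrac12\ell,\qquad w(x):=K\,\zeta\Big(\frac{x-\ell}s\Big)(x^2-\ell^2)^2,\quad x\ge0.
\]
Define an even $C^\infty$ function $g_\ell$ by $g_\ell(1)=1$ and
\[
(\log g_\ell)'(x)=\chi(x)\big(Q(\ell,x)-w'(x)\big),\qquad x\ge0.
\]
For $x\in(\ell,1]$, we have $w'(x)=4Kx(x^2-\ell^2)$, so \eqref{QA} gives
\[
A(x)-5Kx^3\le Q(\ell,x)-w'(x)<A(x).
\]
Hence $0\le(\log g_\ell)'<A$ on $(\ell,1]$. Moreover,
\begin{equation}\label{gl}
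g_\ell(x)=g_\ell(\ell)\,j_\ell(x)\,e^{-w(|x|)},\qquad|x|\le\ell.
\end{equation}
It follows that $g_\ell\le1$, and that $g_\ell$ satisfies the hypotheses of Lemma~\ref{lem:cell}.

We claim that $\log g_\ell$ is bounded in $\cH^{2+\alpha}$, uniformly in $\ell$. It is enough to bound the corresponding norm of $w$ on $[0,1]$. If $\alpha=2$, then $w$ is a polynomial with bounded coefficients, so each derivative of $\log g_\ell$ is bounded uniformly in $\ell$. If $\alpha<2$, then $w$ is such a polynomial on $[\ell,1]$ and vanishes on $[0,\ell-s]$. On $[\ell-s,\ell]$,
\[
|w^{(i)}|\le C\ell^2s^{2-i}\le Cs^{2+\alpha-i},\qquad0\le i\le4.
\]
Write $2+\alpha=i_0+\alpha'$ with $i_0\in\{2,3\}$ and $\alpha'\in(0,1]$. The derivatives up to order $i_0$ are then bounded, and for $x,y\in[\ell-s,\ell]$,
\[
|w^{(i_0)}(x)-w^{(i_0)}(y)|\le Cs^{\alpha'-1}|x-y|\le C|x-y|^{\alpha'}.
\]
As $w^{(i_0)}$ is continuous, the bounds on the three intervals combine to prove the claim.

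Take $\ell_n\downarrow0$ in $(0,x_0/2)$. Let $f(x):=g_{\ell_n}(x-2n)$ for $|x-2n|\le1$ and $n\ge1$, and let $f:=1$ elsewhere. This payoff has the stated bounds and regularity. By Lemma~\ref{lem:cell}, each $(2n-\ell_n,2n+\ell_n)$ is a gap of $R^*$.

\smallskip\noindent{\bf Step 3: The equilibria.} Fix $n$, write $\ell=\ell_n$, and translate so that the corresponding gap is $G=(-\ell,\ell)$. By \eqref{gl}, $0\le u_G(x)\le w(|x|)$ on $G$. If $\alpha=2$, take $T_n:=R^*\cup G$. This is a closed equilibrium with $d(T_n)=\ell$ and $\Delta(T_n)\le K\ell^4$.

Suppose $\alpha<2$. Then $u_G=0$ on $[-\ell+s,\ell-s]$. For $\ell-s\le|x|\le\ell$, let
\[
P(x):=2\beta^2\ell s\,\big(2s^2-(\ell-|x|)^2\big)>0.
\]
Define
\[
O:=\{x:\ell-s<|x|<\ell,\ u_G(x)>P(x)\},\qquad T_n:=(R^*\cup G)\setminus O.
\]
The set $T_n$ is closed. Its gaps are the components of $O$ and the gaps of $R^*$ other than $G$.

Let $I$ be a component of $O$ and $x\in I$. Since $u_G=0<P$ at $\pm(\ell-s)$ and $\pm\ell$, we have $u_G=P$ at both endpoints of $I$. For hyperbolic discounting, $D(t,t')\le\beta^2tt'$. Also, $\E^e[\tau_G]=\ell^2-e^2\le2\ell s$ at each endpoint $e$ of $I$. Hence $m_{I,G}(x)\le2\beta^2\ell s\,\E^x[\tau_I]$. Since $\frac12P''=-2\beta^2\ell s$ on $I$, \eqref{split} and Dynkin's formula give
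\begin{equation}\label{barrier}
u_G(x)-u_I(x)=J_G(x)-J_I(x)\le\E^x[P(X_{\tau_I})]+2\beta^2\ell s\,\E^x[\tau_I]=P(x).
\end{equation}
As $P(x)<u_G(x)$, we get $u_I(x)>0$. Thus $T_n$ is an equilibrium.

On $O$, its loss is at most $P$, by \eqref{barrier}. On $G\setminus O$, its loss is $u_G$, which is either zero or at most $P$. Elsewhere its loss is zero. Therefore
\[
\Delta(T_n)\le4\beta^2\ell s^3=\tfrac12\beta^2\ell^{1+6/\alpha}.
\]
Finally, $0\in T_n$, so $d(T_n)=\ell$.
\end{proof}

\begin{remark}
For $\alpha<2$, the payoff just constructed is $C^\infty$, and the agent is indifferent on an interval inside each of the gaps $(2n-\ell_n,2n+\ell_n)$. The sufficient condition of \cite[Theorem 5.1]{HZ} therefore fails. By Theorem~\ref{thm:unique}, $R^*$ is nevertheless the unique closed optimal equilibrium.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bass} R. F. Bass, {\it Diffusions and Elliptic Operators}, Springer, New York, 1998.

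\bibitem{BWZs} E. Bayraktar, Z. Wang, and Z. Zhou, Short communication: Stability of time-inconsistent stopping for one-dimensional diffusions, {\it SIAM J. Financial Math.} 13 (2022), SC123--SC135. Longer version: arXiv:2207.08158.

\bibitem{BWZ} E. Bayraktar, Z. Wang, and Z. Zhou, Equilibria of time-inconsistent stopping for one-dimensional diffusion processes, {\it Math. Finance} 33 (2023), 797--841. Numbering follows arXiv:2201.07659.

\bibitem{BZZ} E. Bayraktar, J. Zhang, and Z. Zhou, Equilibrium concepts for time-inconsistent stopping problems in continuous time, {\it Math. Finance} 31 (2021), 508--530.

\bibitem{Caffarelli} L. A. Caffarelli, The obstacle problem revisited, {\it J. Fourier Anal. Appl.} 4 (1998), 383--402.

\bibitem{HN} Y.-J. Huang and A. Nguyen-Huu, Time-consistent stopping under decreasing impatience, {\it Finance Stoch.} 22 (2018), 69--95.

\bibitem{HW} Y.-J. Huang and Z. Wang, Optimal equilibria for multidimensional time-inconsistent stopping problems, {\it SIAM J. Control Optim.} 59 (2021). arXiv:2006.00754.

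\bibitem{HZd} Y.-J. Huang and Z. Zhou, The optimal equilibrium for time-inconsistent stopping problems---the discrete-time case, {\it SIAM J. Control Optim.} 57 (2019), 590--609.

\bibitem{HZ} Y.-J. Huang and Z. Zhou, Optimal equilibria for time-inconsistent stopping problems in continuous time, {\it Math. Finance} 30 (2020), 1103--1134. Numbering follows arXiv:1712.07806.

\bibitem{KS} I. Karatzas and S. E. Shreve, {\it Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, New York, 1991.

\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, {\it Rev. Econom. Stud.} 23 (1955), 165--180.

\bibitem{WZ} Z. Wang and Z. Zhou, Increasing-cap policy iteration for time-inconsistent stopping, preprint, arXiv:2612.44126.

\end{thebibliography}

\end{document}
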